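# Near-Optimal Real-Time Sequencing under Variety Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

How much a user enjoys an item depends on what came before it. The sequential variety model of An, Li, Nemala and Visotsky (2025) describes this dependence by a profile of lag weights. They use the model to illustrate what simple transformers can express. We ask how to optimize it in real time when every user has her own profile, and how much of the work must be done offline.

We show that one library of $k^{O(\log k)}$ templates, built without seeing the catalog or any user, gives a near-optimal playlist of length $k$ for every profile. Serving a user takes expected time $O(k\log k)$ after retrieval. The library size is optimal up to powers of $\log\log k$ in the exponent, unconditionally and already for two genres. Without a library, the Exponential Time Hypothesis rules out a polynomial-time approximation scheme. Moreover, the optimal value can be estimated within $\epsilon k$ in time $2^{\mathrm{poly}(\log k,1/\epsilon)}$ if and only if $\mathrm{EXP}=\mathrm{NEXP}$. For non-increasing profiles we give a near-linear-time scheme that needs no library. The lower bounds also apply to Max-Cut on weighted circulant graphs.

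## 1. Introduction

A recommender divides its work between an offline stage, where time is plentiful, and a real-time stage, where it is scarce. An et al. (2025) use this division to choose near-optimal *sets* of items under a transformer with one attention layer. They allow even an NP-hard matrix factorization to be done offline.

**From Sets to Sequences:** One of their motivating models concerns *sequences*. An item's utility is adjusted by its similarity to earlier items, and the item played $\ell$ steps ago receives a weight $\lambda_\ell\ge0$. The weights are arbitrary, so they can describe fading memory, daily routines, or irregular recall. Their transformer representation of this model has key dimension greater than $k$ and unbounded entries, so their theorem gives no efficient algorithm for it.

Ordering under this model resembles Max-Cut, except that interactions depend only on differences of positions. That symmetry might make the problem easy. Two questions arise:

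1. **Fast Sequencing:** Can a near-optimal order be found in real time if the lag weights arrive with the user?
2. **Offline Cost:** How much must be stored in advance, and can the offline stage be skipped?

### 1.1. Our Contributions

**Theorem 1 (Informal).** *For a sufficiently small constant accuracy, the number of templates needed to serve all lag profiles is $\exp((\log k)^{2\pm o(1)})$. With no offline stage, estimating the optimum in time $2^{\mathrm{poly}(\log k,1/\epsilon)}$ is possible exactly when $\mathrm{EXP}=\mathrm{NEXP}$. Non-increasing profiles can be served in near-linear time without templates.*

**Upper Bounds.** Only $O(\log^2k)$ bits of a profile matter at constant accuracy, so all answers can be tabulated. Non-increasing profiles also admit a dynamic program across time scales.

**Lower Bounds.** These are the main technical contribution. The objective cannot tell which position of the playlist it is examining. We design lag weights under which every near-optimal playlist encodes its own positions, at only a constant cost in accuracy. The objective can then act as the referee of a multi-player game.

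### 1.2. Literature Review

**Sequencing with Satiation.** Das Sarma et al. (2010) prove NP-hardness and analyze greedy rules for a model of boredom. Kleinberg and Immorlica (2018) give an approximation scheme when rewards depend on the time since an item's last use. Kleinberg et al. (2022) diversify rankings through ordered submodularity. We know of no earlier approximation results for arbitrary lag weights.

**Translation-Invariant Optimization.** The closest hardness result is that of Codenotti et al. (1998) for clique and coloring in circulant graphs. Poljak and Turzík (1992) study Max-Cut in special circulants. Gottesman and Irani (2009) prove NEXP-completeness of translation-invariant tiling, and Aharonov and Irani (2023) treat its optimization version. On their two-dimensional grids, error $\epsilon$ per site is easy to achieve by cutting the grid into boxes. Our lower bounds hold for this kind of error.

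**Techniques.** Our lag sampling is the abelian case of the argument of Alon and Roichman (1994). The link between sparse problems and exponential time goes back to Hartmanis et al. (1985). Making players report their own questions is reminiscent of introspection in quantum proofs (Natarajan and Wright 2019). Other borrowed tools are credited where they are used.

## 2. Model

### 2.1. Sequential Variety Effects

There are $n\ge k\ge2$ items. Item $i$ has a base utility $\hat u_i\in(0,1]$ and an embedding $x_i\in\mathbb S^{d-1}$. A user has lag weights $\lambda_1,\dots,\lambda_{k-1}\ge0$ and a strength $\beta$. Rescaling $\beta$, we take $\sum_\ell\lambda_\ell=1$. A playlist $S=(i_1,\dots,i_k)$ of distinct items earns
$$R(S)=\sum_{t=1}^k\hat u_{i_t}\exp(\beta\,x_{i_t}^\top z_t),\qquad z_t=\sum_{\ell<t}\lambda_\ell x_{i_{t-\ell}}.$$
This is the total utility in Model 1 of An et al. Repetitions can be allowed by copying items. We assume $|\beta|\le B$. The numbers $d,B\ge1$ are fixed, and hidden constants may depend on them.

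### 2.2. Optimization

Let $\mathrm{OPT}=\max_SR(S)$. Like An et al., we seek additive error $\epsilon k$.

In the real-time setting, $\hat u_i=f(v_i^\top u)$, where $v_i$ is a value vector, $u$ is the user vector, and $f$ is non-decreasing and 1-Lipschitz. The triple $(u,\lambda,\beta)$ arrives online. We use their approximate nearest neighbor oracle. On a preprocessed set, it returns $k$ distinct items, the $j$-th of which has score $v_i^\top u$ at least the $j$-th largest score minus $\epsilon$. Write $k\text{-ANN}$ for its query time on at most $n$ items. In complexity statements, the $\hat u_i$ are listed explicitly and all inputs are rational.

### 2.3. Hardness

A **two-genre instance** has $d=1$, all $\hat u_i=1$, $k$ items of each sign, and $-1\le\beta<0$. A playlist is then a word $y\in\{\pm1\}^k$. Since $k/e\le\mathrm{OPT}\le ek$, additive and multiplicative approximation are equivalent here.

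**Hardness in Library Size.**

**Proposition 1.** *There are constants $\epsilon_0,c>0$ such that the following holds for all large $k$. If $\mathcal L\subset\{\pm1\}^k$ contains a word of reward at least $\mathrm{OPT}-\epsilon_0k$ for every two-genre instance, then*
$$|\mathcal L|\ge\exp\left(c\,\log^2k/(\log\log k)^6\right).$$

**Hardness in Running Time.**

**Proposition 2.** *Consider deterministic algorithms that estimate $\mathrm{OPT}$ within $\epsilon k$ on two-genre instances.*

*(a) Under the Exponential Time Hypothesis, there are constants $\epsilon,C>0$ for which none runs in time $\exp(\log^2k/(\log\log k)^C)$.*

*(b) If one runs in time $2^{\mathrm{poly}(\log k,1/\epsilon)}$, then $\mathrm{EXP}=\mathrm{NEXP}$.*

*(c) If there is a $C$ such that every fixed $\epsilon$ admits time $2^{O(\log^Ck)}$, then $\mathrm{NP}\subset\mathrm{DTIME}(2^{N^c})$ for a single constant $c$.*

Finding a near-optimal playlist also estimates $\mathrm{OPT}$, so these bounds apply to search. Both propositions are proved in Appendix B, using the reduction in Appendix A.

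## 3. Main Result

**Theorem 1.** *Let $0<\epsilon<1/2$.*

*(a) There is a library of $\exp(O(\epsilon^{-2}\log^2k+\epsilon^{-d}\log k))$ templates, computable from $k,\epsilon,d,B$ alone, with which every user receives reward at least $\mathrm{OPT}-\epsilon k$. The expected online time is*
$$O\left(\epsilon^{1-d}(k\text{-ANN}+k)+k\log k+\epsilon^{-2}\log^2k+\epsilon^{-d}\right).$$

*(b) Without a library, $\mathrm{OPT}$ can be estimated deterministically within $\epsilon k$, in time $2^{\mathrm{poly}(\log k,1/\epsilon)}$ times a polynomial in the input length, if and only if $\mathrm{EXP}=\mathrm{NEXP}$.*

*(c) If $\lambda_1\ge\lambda_2\ge\cdots$, then reward $\mathrm{OPT}-\epsilon k$ is achievable without a library in time*
$$O(\epsilon^{1-d}\,k\text{-ANN})+k\,(\epsilon^{-1}\log 2k)^{O(\epsilon^{-d-2})}.$$

We note four consequences.

- By Proposition 1, the exponent $\log^2k$ in (a) is optimal up to a factor $(\log\log k)^6$.
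- For fixed $\epsilon$, approximation is not NP-hard unless NP has quasi-polynomial circuits, because the library can be used as advice.
- Proposition 2(c) is evidence that the library cannot be built in time polynomial in its size for every fixed $\epsilon$.
- Part (c) covers both profiles named by An et al., geometric decay and one-step memory. It also covers sliding windows and power laws.

## 4. Algorithm and Proof of Main Theorem

It suffices to obtain error $O(\epsilon k)$ when $1/\epsilon$ is a power of two. We repeatedly use that $\hat u\exp(\beta x^\top z)$ is Lipschitz in all its arguments on bounded sets.

### 4.1. Phase One (Retrieval)

This phase follows An et al. Partition $\mathbb S^{d-1}$ into $O(\epsilon^{1-d})$ cells of diameter at most $\epsilon$. Retrieve $k$ items from each cell, or all its items if there are fewer.

Round each retrieved embedding to a fixed point of its cell, and round the utilities and $\beta$ to multiples of $\epsilon$. This leaves $\tau=O(\epsilon^{-d})$ *types*. Type $a$ has a supply $n_a\le k$ of retrieved items, and $\sum_an_a\ge k$. A *template* is a word of $k$ types. It is feasible if it respects the supplies.

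**Proposition 3.** *Filling a feasible template that is within $O(\epsilon k)$ of the best one gives reward $\mathrm{OPT}-O(\epsilon k)$.*

*Proof.* In an optimal playlist, replace the $j$-th best item used from each cell by the $j$-th retrieved item of that cell. Each base utility falls by at most $\epsilon$. Each embedding moves by at most $\epsilon$, and hence so does each $z_t$. Rounding changes the reward of any playlist by a further $O(\epsilon k)$. ∎

### 4.2. Phase Two (Ranking)

**Lemma 1.** *Let $\lambda'$ be the empirical distribution of $s=\lceil8\epsilon^{-2}\ln(16k)\rceil$ independent samples from $\lambda$. With probability at least $1/2$,*
$$\Big|\sum_\ell(\lambda_\ell-\lambda'_\ell)\omega^\ell\Big|\le\epsilon\quad\text{whenever }\omega^{2k}=1.\tag{1}$$
*If (1) holds, replacing $\lambda$ by $\lambda'$ changes every playlist's reward by $O(\epsilon k)$.*

*Proof.* By Hoeffding's inequality, each of the $4k$ real and imaginary parts exceeds $\epsilon/2$ in absolute value with probability at most $2e^{-s\epsilon^2/8}\le1/(8k)$.

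Pad the embedding sequence with $k$ zeros. For $t\le k$, the vector $z_t$ is its convolution with $\lambda$ on $\mathbb Z_{2k}$. Parseval's identity and (1) give $\sum_t\|z_t-z'_t\|^2\le\epsilon^2k$. Therefore $\sum_t\|z_t-z'_t\|\le\epsilon k$. ∎

*Proof of Theorem 1(a).* A *key* consists of $s$ lags, a rounded $\beta$, and the supplies. There are $O(k^s\epsilon^{-1}(k+1)^\tau)$ keys. Offline, find an optimal feasible template for each key by enumeration, and store the results in a trie.

Online, run Phase One and sample lags until (1) holds, checking it by a fast Fourier transform. Then look up the template and fill it. Lemma 1 and Proposition 3 give the guarantee. ∎

*Proof of Theorem 1(b).* One direction is Proposition 2(b). For the other, consider inputs consisting of $k$ in binary, $1/\epsilon$ in unary, a key and a threshold. Ask whether some feasible template reaches the threshold, with rewards evaluated within $\epsilon k$ by a fixed numerical routine. Guessing the template puts this question in NEXP, and its input has length $\mathrm{poly}(\log k,1/\epsilon)$.

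Given an instance, perform retrieval by sorting and find $s$ lags satisfying (1), up to a factor of two, by enumeration. If $\mathrm{EXP}=\mathrm{NEXP}$, we can then test $O(1/\epsilon)$ thresholds in the stated time. ∎

Part (c) follows from Proposition 3 and the next result, proved in Appendix C.

**Proposition 4.** *For non-increasing $\lambda$, a feasible template within $O(\epsilon k)$ of the best can be found in time $k(\epsilon^{-1}\log 2k)^{O(\tau/\epsilon^2)}$.*

## 5. Conclusion

Under arbitrary lag weights, a quasi-polynomial library of templates is both necessary and sufficient. Fading memory removes the need for it. These results are asymptotic: the constants are large and the hard profiles are highly irregular. We leave open whether every fixed $\epsilon$ admits a library-free algorithm with time $2^{(\log k)^{C(\epsilon)}}$.

## Appendix A. From Games to Playlists

A *format* consists of a space $W=\mathbb F_2^{n_0}$ with $n_0\ge1$, linear maps $L_1,\dots,L_q$ on $W$, and binary vector spaces $Z_1,\dots,Z_q$. For uniform $w\in W$, player $a$ sees $L_aw$ and answers $\sigma_a(L_aw)\in Z_a$. Write $\sigma(w)$ for the tuple of answers under the *strategy* $\sigma$.

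A *referee* is a circuit $V$ of XOR, NOT and binary AND gates. Put $\mathrm{rej}_V(\sigma)=\Pr_w[V(w,\sigma(w))=0]$. The game has *size* $r\ge2$ if $q$, $n_0$, $\sum_a\dim Z_a$ and the number of AND gates are all at most $r$. XOR and NOT gates are not counted.

**Proposition 5.** *Fix a format, a size $r$, and a rational $0<\eta<1/2$. There are $\epsilon\ge(\eta/q)^{O(1)}$, depending only on $q$ and $\eta$, and $k_0$ with*
$$\log k_0=O\left(r\log^2r\cdot\log(r/\eta)\right),$$
*such that the following holds for all $k\ge k_0$. Each referee $V$ yields, in time $\mathrm{poly}(k,|V|)$, a two-genre instance and a number $\theta$ satisfying:*

1. *If some strategy is never rejected, then $\mathrm{OPT}\ge\theta k$.*
2. *If $R(y)\ge(\theta-\epsilon)k$, then $\mathbb E\,\mathrm{rej}_V(\mathrm{dec}(y))\le\eta$.*

*Here $\mathrm{dec}$ is a randomized map from words to strategies that does not depend on $V$.*

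The proof has five steps. Step 1 hides all but one bit of $w$ from the referee. Step 2 expresses the game through correlations of a few sign-valued functions. Steps 3 and 4 merge these into one function, and Step 5 lays it out on a line.

### A.1. Step 1: Hiding the Position

A *blind loss* has the form
$$\Lambda(\sigma)=\mathbb E_w\sum_{e\in Z}\left(c_e+(-1)^{w_1}c'_e\right)(-1)^{e\cdot\sigma(w)},\qquad Z=\prod_aZ_a.$$
Its *mass* is $\sum_e(|c_e|+|c'_e|)$.

**Lemma 2.** *There are an enlarged format, with $q+5$ players and total dimension $O(r\log^2r)$, and a decoder with the following property. Each referee $V$ gives a blind loss $\Lambda$ of mass at most $5$ such that $\mathrm{rej}_V(\mathrm{dec}\,\sigma)\le20\Lambda(\sigma)$. If some strategy is never rejected, then $\Lambda$ attains $0$.*

*Proof.* Use the space $W^2$, with points $(w,w')$. The original players still see $L_aw$. Let $\Gamma$ be the cyclic shift $(\Gamma h)_j=h_{j+1}$. Four new players see
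$$w,\qquad w',\qquad w+w',\qquad w+\Gamma w',$$
and answer $\alpha_1,\dots,\alpha_4\in W$. Honest players repeat their questions.

A fifth player sees $w$ and certifies that $V$ accepts when $\alpha_1$ is substituted for $w$. The certificate combines the polynomial check of Gennaro et al. (2013) with the tensor test of Arora et al. (1998).

Pad $V$ to $r$ AND gates. Take a field $\mathbb K\cong\mathbb F_2^s$ with $4r\le|\mathbb K|<8r$, and distinct $\xi_1,\dots,\xi_r\in\mathbb K$. The certificate consists of claimed gate outputs $g\in\mathbb F_2^r$ and a matrix $P_\xi\in\mathbb F_2^{s\times s}$ for each $\xi\in\mathbb K$.

Once $g$ is included among the answers, the output of $V$ and the inputs $a_j,b_j$ of gate $j$ are affine functions of the answers. Let $U,U'$ be the polynomials of degree less than $r$ with $U(\xi_j)=a_j$ and $U'(\xi_j)=b_j$. Let $\psi:\mathbb F_2^{s\times s}\to\mathbb K$ be the linear map sending an outer product $ab^\top$ to the field product $ab$. The honest certificate has $P_\xi=U(\xi)U'(\xi)^\top$.

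Let $\Lambda$ be the sum of the failure probabilities of three tests.

1. *Affine test.* We have $\alpha_1+\alpha_2=\alpha_3$ and $\alpha_1+\Gamma\alpha_2=\alpha_4$. The claimed output is $1$. The map $\xi\mapsto\psi(P_\xi)$ is a polynomial of degree less than $2r$, with value $g_j$ at each $\xi_j$.
2. *Bit test.* The first coordinate of $\alpha_1$ is $w_1$.
3. *Product test.* For uniform $\xi\in\mathbb K$ and $\rho,\rho'\in\mathbb F_2^s$, we have $\rho^\top P_\xi\rho'=(\rho\cdot U(\xi))(\rho'\cdot U'(\xi))$.

The indicator of an affine subspace has mass at most $1$. For affine forms $a,b$, the function $(-1)^{ab}$ has mass at most $2$. So the tests contribute masses at most $2$, $1$ and $3/2$. The honest extension of a never-rejected strategy passes them all.

For soundness, let $\delta=\Lambda(\sigma)$. We may assume $\delta<1/20$.

*The certificate is sound.* Suppose the affine test passes at a point where $V$ rejects $\alpha_1$ and the original answers. Then $g_j\ne a_jb_j$ for some $j$. Hence $\psi(P_\xi)\ne U(\xi)U'(\xi)$ for at least half of all $\xi$. A nonzero bilinear form over $\mathbb F_2$ equals $1$ with probability at least $1/4$, so the product test fails with probability at least $1/8$. Consequently $V$ rejects the claimed position with probability at most $8\delta$.

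*The claimed position is correct up to a shift.* We use a self-correction argument in the style of Blum et al. (1993). Write $D_h\alpha(w)=\alpha(w+h)+\alpha(w)$, and fix any $h$. Compare the affine test at $(w,w'+h)$ with the tests at $(w+h,w')$ and $(w+\Gamma h,w')$. Each of the identities
$$D_h\alpha_1(w)=D_h\alpha_2(w'),\qquad D_{\Gamma h}\alpha_1(w)=\Gamma D_h\alpha_2(w')$$
then holds with probability at least $1-2\delta$. Fixing a good $w'$ in the first shows that $D_h\alpha_1$ takes one value $\Delta(h)$ with probability at least $1-2\delta$.

Since $8\delta<1$, a union bound gives $\Delta(\Gamma h)=\Gamma\Delta(h)$. The bit test at $w$ and $w+h$ gives $\Delta(h)_1=h_1$. These identities hold for every $h$, so
$$\Delta(h)_j=\Delta(\Gamma^{j-1}h)_1=h_j.$$
Averaging over $h$, the most frequent value $v$ of $\alpha_1(w)+w$ has frequency at least $1-2\delta$.

The decoder lets player $a$ answer a question $z$ with $\sigma_a(z+L_av)$. At position $w+v$ this reproduces the answers given at $w$. The rejection probability is therefore at most $2\delta+8\delta$. ∎

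### A.2. Step 2: From Blind Losses to Tracks

Steps 2–4 share a pattern. A *loss* is a linear combination of the constant $1$ and basic terms bounded by $1$ in absolute value. Its mass is the sum of the absolute coefficients.

One class of losses *simulates* another if the following holds for every mass bound $K\ge1$ and every $\gamma\in(0,1)$. There are an encoder and a randomized decoder, both independent of the loss, such that every loss $\Phi$ of mass at most $K$ yields a loss $\Phi'$ of mass $\mathrm{poly}(q,K,1/\gamma)$ with
$$\Phi'(\mathrm{enc}\,X)=\Phi(X),\qquad\mathbb E\,\Phi(\mathrm{dec}\,X')\le\Phi'(X')+\gamma.\tag{2}$$

To prove (2), it suffices to give a loss $\Phi^\circ$ agreeing with $\Phi$ on encodings, and a penalty $P\ge0$ vanishing on encodings, both of mass $\mathrm{poly}(q,K)$, such that
$$P(X')\le\delta\ \Longrightarrow\ \mathbb E\,\Phi(\mathrm{dec}\,X')\le\Phi^\circ(X')+\mathrm{poly}(q,K)\sqrt\delta.\tag{3}$$
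Indeed, choose $\delta$ so that the error is at most $\gamma$. If $K^\circ$ bounds the mass of $\Phi^\circ$, set $\Phi'=\Phi^\circ+(K+K^\circ)P/\delta$. When $P>\delta$ we have $\Phi'\ge K$, so (2) is automatic.

Every basic term below averages a function of the values at a uniform point and at one translate of it. Altering a solution on a fraction $\delta$ of the points thus changes the term by at most $4\delta$.

A *track* on a finite abelian group $H$ is a function $H\to\{\pm1\}$. A *track loss* has basic terms $\langle f,f'\rangle_\ell=\mathbb E_hf(h)f'(h+\ell)$.

**Lemma 3.** *Track losses with $O(q)$ tracks on $H=W\times Z$ simulate blind losses with $q$ players.*

*Proof.* Encode a strategy by the tracks
$$I=1,\qquad F_0=(-1)^{w_1},\qquad F_a=(-1)^{\sigma_a(L_aw)\cdot z_a}\quad(1\le a\le q).$$
Write $G_1=F_1$, and add the tracks $G_a=G_{a-1}F_a$ for $2\le a\le q$ and $G_0=G_qF_0$. Put
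$$\Phi^\circ=\sum_e\left(c_e\langle G_q,G_q\rangle_{(0,e)}+c'_e\langle G_0,G_q\rangle_{(0,e)}\right).$$
This equals $\Lambda(\sigma)$ on encodings. The penalty is a sum of two kinds of terms.

*Invariance.* For a subgroup $H_0$, we have $1-\mathbb E_{\ell\in H_0}\langle F,F\rangle_\ell=\mathbb E(1-\bar F^2)$, where $\bar F$ is the coset average. This is at least the fraction of points changed by taking majorities on cosets. Apply this term to $F_a$ with $H_0=\{L_aw=0,\ z_a=0\}$. Apply it also to $I$ and $(-1)^{w_1}F_0$ with $H_0=H$. The last of these is a track loss in $F_0$, with signs $(-1)^{\ell_1}$.

*Products.* For each relation $f''=ff'$, add a slack track $f^*$ and the term $\mathbb E(f+f'+f''-I-2f^*)^2$. Where $I=1$, the square can be made zero if $f''=ff'$, and is otherwise at least $4$.

Suppose $P\le\delta$. Negating or translating all tracks together preserves every track loss. After doing so if necessary, and altering $O(q\delta)$ of the points, we have $I=1$ and $F_0=(-1)^{w_1}$. Moreover, all product relations hold, and each $F_a$ depends only on $(L_aw,z_a)$.

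Decode by Fourier sampling, as in Håstad (2001). Independently for each player and question, draw an answer according to the squared Fourier coefficients of $z_a\mapsto F_a(L_aw,z_a)$. For every $w$ and $e$,
$$\mathbb E_zG_q(w,z)G_q(w,z+e)=\prod_a\mathbb E(-1)^{e_a\cdot\sigma_a(L_aw)}=\mathbb E(-1)^{e\cdot\sigma(w)}.$$
So $\mathbb E\Lambda$ equals $\Phi^\circ$ of the altered tracks, which proves (3). ∎

### A.3. Step 3: From Tracks to Phases

Pad the number of tracks to a power of two $m\ge2$, and index them by $E=\mathbb F_2^{\log_2m}$. Let $H'=H\times E$. For $j\in\mathbb Z_{2p}$, let $\chi_j=\mathbf 1_{\{j\}}-\mathbf 1_{\{j+p\}}$, and let $\chi_D=\sum_{j\in D}\chi_j$. A *phase loss* acts on functions $\varphi:H'\to\mathbb Z_{2p}$. Its basic terms are $\mathbb E_x\chi_j(\varphi(x+\ell)-\varphi(x))$.

**Lemma 4.** *For some $p=\mathrm{poly}(m)$, phase losses simulate track losses on the binary vector space $H$.*

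*Proof.* We use integers with distinct sums, a device also used by Codenotti et al. (1998). Greedily choose a set $\mathcal M$ of $2m$ positive integers $\mu_{a,\pm}=O(m^5)$, called *marks*, such that distinct multisets of three marks have distinct sums. A nonzero difference of marks then determines both marks. Let $p$ be ten times the largest mark, so these properties also hold modulo $2p$.

Encode tracks $(f_a)$ by $\varphi(h,a)=\mu_{a,f_a(h)}$. Call $h$ *clean* if $\varphi(h,\cdot)$ lists exactly one mark of each track, in any order. A clean $h$ determines all the values $f_a(h)$. If every $h$ is clean, then
$$\langle f_a,f_b\rangle_\ell=1-2m^2\,\mathbb E_{h,e,e'}\,\chi_D\big(\varphi(h+\ell,e')-\varphi(h,e)\big),$$
where $D=\{\mu_{b,+}-\mu_{a,-},\ \mu_{b,-}-\mu_{a,+}\}$. This substitution defines $\Phi^\circ$. Let $D_1$ be the set of differences of marks from different tracks, and put
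$$P=2-\mathbb E_{x,x'}\chi_{\mathcal M-\mathcal M}(\varphi(x')-\varphi(x))-\mathbb E_{h,\,e\ne e'}\chi_{D_1}(\varphi(h,e')-\varphi(h,e)).$$

Suppose $P\le\delta$. Let $A$ be the set of values of $\varphi$ with frequency above $\sqrt\delta$. Then $A-A\subset\mathcal M-\mathcal M$, and at most $2p\sqrt\delta$ of the points have values outside $A$.

We claim that $A$ lies in a translate of $\mathcal M$ or of $-\mathcal M$. Translate so that $0\in A$. Each nonzero element is uniquely a difference of two marks. For distinct nonzero elements $\mu_1-\mu_2$ and $\mu_3-\mu_4$, there are marks $\mu_5,\mu_6$ with
$$\mu_1+\mu_4+\mu_6=\mu_2+\mu_3+\mu_5.$$
Equality of these multisets forces $\mu_1=\mu_3$ or $\mu_2=\mu_4$. Ordered pairs that agree pairwise in some coordinate all agree in one common coordinate. This proves the claim.

Phase losses are unchanged by adding a constant to $\varphi$. They are also unchanged by negating $\varphi$, because $\ell=-\ell$ in $H'$. So we may assume $A\subset\mathcal M$. All but a fraction $2pm\sqrt\delta+m^2\delta$ of the $h$ are then clean. Repair the others and read off the tracks. This proves (3). ∎

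### A.4. Step 4: From Phases to One Track

**Lemma 5.** *Phase losses are simulated by losses in a single track $Y$ on $G=\mathbb Z_{2p}\times H'$ of the form*
$$\Psi(Y)=\kappa+J\,\mathbb E_{\ell\sim\nu}\langle Y,Y\rangle_\ell,$$
*where $J>0$ and $\nu$ is a probability distribution on $G\setminus\{0\}$.*

*Proof.* Encode $\varphi$ by square waves: $Y(g,x)=1$ exactly when $g-\varphi(x)\in\{0,\dots,p-1\}$. Put $\partial Y(g,x)=(Y(g,x)-Y(g-1,x))/2$.On encodings, $\partial Y(\cdot,x)$ equals $1$ at $\varphi(x)$, equals $-1$ at $\varphi(x)+p$, and vanishes elsewhere. Hence
$$\chi_j(\varphi(x')-\varphi(x))=\frac12\sum_g\partial Y(g,x)\,\partial Y(g+j,x').$$
This defines $\Phi^\circ$, with mass at most $pK$. With $\pi=(p,0)$, take
$$P=p(1+\langle Y,Y\rangle_\pi)+p(1-\langle Y,Y\rangle_{(1,0)})-2.$$
This is an average over $x$ of an integer: the number of $g$ with $Y(g,x)=Y(g+p,x)$, plus the number of cyclic sign changes of $Y(\cdot,x)$, minus two. That integer is zero for square waves and at least one otherwise. If $P\le\delta$, replace the exceptional fibers by square waves and read off the phases. This gives (3), and hence (2).

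It remains to remove negative coefficients. Since $\mathbb E|Y(\cdot)+Y(\cdot+\pi)|=1+\langle Y,Y\rangle_\pi$, we have
$$-\langle Y,Y\rangle_\ell\le\langle Y,Y\rangle_{\ell+\pi}+\langle Y,Y\rangle_\pi+1,$$
with equality on encodings. Substituting the right side for each negative term preserves (2). So does adding $1+\langle Y,Y\rangle_\pi$, which ensures $J>0$. Finally, absorb all zero-lag terms into $\kappa$. ∎

### A.5. Step 5: Completing the Proof

Apply Lemma 2, and then Lemmas 3–5 with $\gamma=\eta/80$. The resulting $\Psi$ has $J\le K^*$ for some $1\le K^*=\mathrm{poly}(q/\eta)$. It attains zero if some strategy is never rejected, and it always satisfies
$$\mathbb E\,\mathrm{rej}_V(\mathrm{dec}\,Y)\le20(\Psi(Y)+3\gamma).\tag{4}$$

Write $G=\mathbb Z_{2p}\times\mathbb F_2^N$, where $N=O(r\log^2r)$. Set
$$\zeta=\frac{\gamma}{11K^*},\qquad b=\left\lceil\frac{2p(N+1)}{\zeta}\right\rceil,\qquad Q=b^{N+1},\qquad k_0=\lceil Q/\zeta\rceil.$$
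Embed $G$ in $[0,Q)$ by $\iota(g)=\sum_{j=0}^Ng_jb^j$, using least non-negative residues. Let $\beta=-\zeta$, and let $\lambda$ be the law of $|\iota(g+\ell)-\iota(g)|$ for uniform $g$ and $\ell\sim\nu$. All the spaces involved have size at most $k$, so the construction takes time $\mathrm{poly}(k,|V|)$.

Given a word $y$, choose $s$ uniformly from $\{1,\dots,k-Q\}$ and put $Y_s(g)=y_{s+\iota(g)}$. For each lag, averaging over $s$ differs from the corresponding term of $k^{-1}\sum_ty_tz_t$ by at most $2Q/k\le2\zeta$. Also $|e^a-1-a|\le a^2$ for $|a|\le1$. Therefore
$$\left|\frac{R(y)}k-1+\frac\zeta J\big(\mathbb E_s\Psi(Y_s)-\kappa\big)\right|\le3\zeta^2.\tag{5}$$
Set $\theta=1+\zeta\kappa/J-7\zeta^2$ and $\epsilon=\zeta^2$.

Suppose $\Psi(Y)=0$. Define $y_t$ by reducing the lowest $N+1$ base-$b$ digits of $t$ modulo $2p,2,\dots,2$ and applying $Y$. If these digits of $s$ are all at most $b-2p$, then adding $\iota(g)$ causes no carry, and $Y_s$ is a translate of $Y$. This fails for at most a fraction $\zeta$ of the residues modulo $Q$, and so for at most $2\zeta$ of the offsets. Thus $\mathbb E_s\Psi(Y_s)\le4\zeta J$, and (5) gives $R(y)\ge\theta k$.

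Conversely, if $R(y)\ge(\theta-\epsilon)k$, then (5) gives $\mathbb E_s\Psi(Y_s)\le11\zeta J\le\gamma$. By (4), decoding a random $Y_s$ gives expected rejection at most $80\gamma=\eta$. This proves Proposition 5. ∎

**Remark.** In the circulant graph on $\mathbb Z_k$ with weights $\lambda$, the word $y$ cuts a fraction $\frac12-(\mathbb E_s\Psi(Y_s)-\kappa)/(2J)$ of the weight, up to an error of $\zeta$. Using this in place of (5) proves Proposition 5, and hence Propositions 1 and 2, for Max-Cut on weighted circulant graphs.

## Appendix B. Proofs in Section 2.3

We use a standard fact about multiplicative complexity (see Boyar et al. 2000). If $M$ is a power of two, an entry of any fixed matrix $A\in\mathbb F_2^{M\times M}$ can be looked up with $O(M)$ AND gates. To do so, compute the unit vectors $e_i,e_j$ from the indices and evaluate $e_i^\top(Ae_j)$.

### B.1. Proof of Proposition 1

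Consider one player who sees $(i,j)\in[M]^2$ and answers a bit. The referee $V_A$ accepts if that bit is $A_{ij}$. These games share a format and have size $O(M)$. Apply Proposition 5 with $\eta=1/10$, and let $\epsilon_0$ be the resulting constant. For a given large $k$, we can take $M=\Omega(\log k/(\log\log k)^3)$.

Each game has a perfect strategy. A word within $\epsilon_0k$ of optimal for $V_A$ therefore decodes to a matrix at expected relative distance at most $1/10$ from $A$. The decoder does not depend on $A$. Hence one word cannot serve two matrices at relative distance at least $1/4$. Greedy packing gives $2^{\Omega(M^2)}$ matrices that are pairwise this far apart. ∎

### B.2. Proof of Proposition 2(a)

We use the PCP theorem of Dinur (2007), in constraint–variable form. It maps a 3SAT formula with $N_0$ clauses, in polynomial time, to a simple bipartite constraint graph with $N\le N_0\,\mathrm{polylog}\,N_0$ edges, constant alphabet and constant maximum degree $\Delta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling violates a constant fraction of them.

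We turn this graph into a game with independent questions, as in Aaronson et al. (2014). Delete isolated vertices. Color each side with $M=O(\sqrt N)$ colors, where $M$ is a power of two, so that each class has size at most $\lceil\sqrt N\rceil$ and each pair of classes is joined by at most one edge.

Such a coloring can be found greedily. On each side, avoid the at most $\sqrt N$ full classes. Color the left side first, giving distinct colors to vertices with a common neighbor. For a right vertex, avoid every color already joined to the class of one of its neighbors. There are at most $\Delta^2\lceil\sqrt N\rceil$ such colors.

Two players receive independent uniform colors, one for each side, and label their classes. The referee looks up the edge between the classes, if there is one, and checks it. This takes $O(\log N)$ matrix lookups and $O(\sqrt N)$ further AND gates. So the game has size $O(\sqrt N\log N)$.

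A satisfiable formula gives a perfect strategy. Otherwise every strategy is rejected with probability $\Omega(N/M^2)=\Omega(1)$. Proposition 5 now gives a constant gap with $\log k=\sqrt{N_0}\,\mathrm{polylog}\,N_0$. For large $C$, the stated algorithm would solve 3SAT in time $2^{o(N_0)}$. This contradicts the Exponential Time Hypothesis (Impagliazzo et al. 2001). ∎

### B.3. Proof of Proposition 2(b) and (c)

We use the following PCP theorem (Ben-Sasson et al. 2005, Mie 2009). Every language in $\mathrm{NTIME}(T)$, where $T\ge N$ and $N$ is the input length, has a non-adaptive verifier with perfect completeness and soundness $1/2$. The verifier uses $O(\log T)$ random bits and reads $t=O(1)$ proof bits. Its running time is a fixed polynomial in $N+\log T$.

We make its queries linear by routing, as in Polishchuk and Spielman (1994). We then check consistency with a variant of the sortedness test of Ergün et al. (2000).

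Take $t$ to be a power of two. Let $w=(\omega,i)$ consist of a random string and a query number. Pad $\omega$ so that $w$ has $D$ digits of $\rho$ bits each. A *packet* is a proof address together with a bit. Write $P\preceq P'$ if $P=P'$ or if $P$ has the smaller address. In any chain of this partial order, equal addresses carry equal bits.

Every permutation of $W$ is a product of $2D-1$ permutations, the $j$-th of which changes only digit $\min(j,2D-j)$ (Beneš 1965). The game has $3D$ players.

- The *source* sees $\omega$ and gives the $t$ queried bits. This places a source packet at every $w$.
- *Router* $j\le2D-1$ sees all digits except digit $\min(j,2D-j)$. It lists an incoming packet at each of the $2^\rho$ compatible points, together with a permutation of those points. A malformed permutation is read as the identity. This determines its outgoing packets.
- *Sorter* $j\le D$ sees the first $j-1$ digits and lists packets $P_{j,c}$ for $1\le c<2^\rho$.

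At $w$, the referee checks three things.

1. The PCP verifier accepts the source's bits.
2. Router 1 receives the source packet at $w$, and each later router receives the previous router's outgoing packet at $w$.
3. For all $j$ and $c$, the last outgoing packet $P(w)$ satisfies $P_{j,c}\preceq P(w)$ if $c$ is at most digit $j$ of $w$, and $P(w)\preceq P_{j,c}$ otherwise.

The size of the game and of its whole circuit is a fixed polynomial in $2^\rho$, $D$, $N$ and $\log T$.

Given a correct proof, let the routers sort the packets by address. Let $P_{j,c}$ be the first sorted packet whose position extends the sorter's prefix by $c$. This strategy is never rejected.

Conversely, suppose a strategy is rejected on at most a fraction $\eta=1/(8Dt)$ of the points. Take accepted points $w<w'$ that first differ at digit $j$, and let $c$ be that digit of $w'$. Then $P(w)\preceq P_{j,c}\preceq P(w')$. So the final packets at accepted points all agree with a single proof $\Pi$.

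Each router defines a permutation of $W$. Hence at most a fraction $2D\eta$ of the trajectories meet a rejected point. Every other source packet arrives unchanged and agrees with $\Pi$. The verifier thus accepts $\Pi$ with probability at least $1-2Dt\eta=3/4$, and the input is in the language.

For (b), let $T=2^{\mathrm{poly}(N)}$ and $\rho=1$. Proposition 5 gives $\log k\le\mathrm{poly}(N)$ and $1/\epsilon\le\mathrm{poly}(N)$. The assumed algorithm then decides the language in exponential time.

For (c), let $T=N^a$ and $\rho=\lceil\log_2N\rceil$. Then $D$ and $\epsilon$ are constants depending on the language, while $\log k=O(N^{c_0})$ for an absolute constant $c_0$. The assumed algorithm decides every language in NP in time $2^{O(N^{c_0\max(C,1)})}$. ∎

## Appendix C. Proof of Proposition 4

The proof uses a dyadic dynamic program in the style of Arora (1998). Let $M=1/\epsilon$. Pad the word to length $2^J<2k$ with blanks of zero utility and zero embedding.

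**Step 1: Separating Time Scales.** A non-increasing $\lambda$ is a mixture of the uniform distributions on $\{1,\dots,L\}$. The mixture weights are $L(\lambda_L-\lambda_{L+1})$, where $\lambda_k=0$. Window $L$ acts on the embeddings through the matrix $A_L(t,s)=L^{-1}\mathbf 1[1\le t-s\le L]$.

Assign window $L$ to level $j=\min(J,\lceil\log_2ML\rceil)$. Split each dyadic interval of length $2^j$ into *segments* of length $\max(1,2^j/M^2)$. Delete the entries of $A_L$ that join different level-$j$ intervals. Then average the entries over each pair of segments.

Deletion affects at most a fraction $1/M$ of the rows, and none if $j=J$. If averaging changes anything, segments have length at most $2L/M$. It then alters $O(L/M)$ entries per row, each by at most $1/L$. Row sums remain at most one. The modified matrices therefore change every word's reward by $O(\epsilon k)$.

The level-$j$ contribution to $z_t$ now depends only on the segment containing $t$ and on the type frequencies in the segments of its level-$j$ interval.

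**Step 2: Rounding.** Let $1/\delta$ be an integer of order $\tau J/\epsilon$, with a sufficiently large constant. A *plan* assigns to every dyadic interval a vector in $(\delta\mathbb Z\cap[0,1])^\tau$, subject to three rules.

1. A real position receives the indicator of a type, and a blank receives zero.
2. Each longer interval's vector is within $\delta$, in every coordinate, of the average over its two halves.
3. Coordinate $a$ at the root is at most $2^{-J}n_a+\delta$.

Rounding true frequencies gives a plan for every feasible template. Conversely, every vector in a plan is within $J\delta$ of the true frequencies of the plan's word.

Score a plan by using its vectors in place of the true frequencies, and by rounding each level's contribution to $\delta\mathbb Z^d$. This changes each $z_t$ by $O(\tau J\delta)\le\epsilon$. The score is thus within $O(\epsilon k)$ of the word's reward.

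The word exceeds the supplies by at most $\tau2^J(J+1)\delta=O(\epsilon k)$ items in total. Replace these by unused items. Each replacement costs $O(1)$, since $\sum_\ell\lambda_\ell=1$. It therefore suffices to find a plan of maximum score.

**Step 3: Dynamic Programming.** The state of an interval records the vectors of its dyadic subintervals, down to its segments. For each segment, it also records the sum of the rounded contributions from higher levels. That sum is constant on the segment and has norm at most two. So there are $(1/\delta)^{O(\tau M^2)}$ states per interval.

A state determines its own level's contribution. Its value is the largest sum of values over compatible states of the two halves. At a single position, the state determines the reward. There are $O(k)$ intervals, so the total time is $k(1/\delta)^{O(\tau M^2)}$, as claimed. ∎
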